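# Invariance to Node Identifiers from a Single Neighborhood Sum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unique node identifiers (IDs) let a message-passing Graph Neural Network (GNN) see structure that it would otherwise miss, but its prediction should be the same for every choice of IDs. Bechler-Speicher et al. (2025) showed that these goals are compatible: three layers, of which only the last is ID-invariant, can compute a function that no GNN without IDs computes. We give a short proof. Every node sums the IDs in its closed neighborhood, adjacent nodes compare their sums, and correctness follows from one subtraction. A single network with hidden dimension independent of the graph handles all graphs and all distinct real IDs. Merging its last two layers answers the authors' question of whether two layers are enough.

## 1 Introduction

Message-passing GNNs are bounded in distinguishing power by the 1-Weisfeiler–Leman test (Morris et al., 2019; Xu et al., 2019). Unique node IDs remove this bound (Loukas, 2020), at the price of an output that may depend on an arbitrary choice.

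Bechler-Speicher et al. (2025) ask in which layers this dependence should be forbidden. Their Theorem 4.3 says that forbidding it everywhere cancels the benefit of IDs. Their main result, Theorem 4.4, says that the benefit survives in a three-layer network in which only the final layer is invariant. This is the basis of their regularizer, ICON.

Their proof of Theorem 4.4 maps the IDs of an $n$-node graph to nearly orthogonal vectors of dimension at least $n$. It estimates the number of common neighbors by inner products, and then places a threshold between the signal and the cross terms. An earlier proof forwards lists of IDs and searches them for a match (Bechler-Speicher et al., 2024). Both need a hidden state that represents a whole set of IDs.

We observe that no such representation is needed. If two adjacent nodes have degree two, their closed neighborhoods already share two of their three elements. The difference of the two ID sums is therefore a difference of two IDs, and uniqueness determines whether it is zero.

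**Main Contributions:**

1. We prove the three-layer theorem with a linear layer, an $\ell_1$ comparison and a threshold at zero. The proof (Appendix A.2) uses no encoding of IDs, no estimates and no outside results.
2. We deduce that two layers suffice and that one does not.
3. We give a short proof of the companion theorem on invariance in every layer, for both continuous and unrestricted layers.

## 2 Related work

### 2.1 Graph neural networks

Our first layer is the aggregation step of GIN (Xu et al., 2019). The six-cycle and the union of two triangles form the standard example of graphs that message passing confuses. We include the argument for completeness.

### 2.2 Node identifiers in GNNs

Loukas (2020) relates GNNs with IDs to distributed algorithms in which each node collects its entire neighborhood. When messages are unrestricted, it is implicit there that two rounds reveal triangles. We use only a count and a sum. Isolating one unknown element by subtracting sums is the idea behind the missing-number puzzle in data streams (Muthukrishnan, 2005).

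### 2.3 Invariance to identifiers

Apart from the two proofs described above, the closest work is that of Soeteman et al. (2026), who study ID-invariant node classifiers systematically. For sum aggregation, they show that arbitrary update functions express all strongly local queries (their Theorem 5.10). They also show that semilinear functions with squaring recognize the isomorphism type of a node's connected component (Theorem 5.14).

Triangle components are among their examples, both uniformly labeled and with one marked node (Example 5.1). The function we use, and its invariant computability at some depth, are therefore known. Our contribution is the three-line network and its direct verification. The necessity of a discontinuity in Corollary 3.4(b) is a version of their collapse results (Theorems 5.5 and 5.6). None of our proofs relies on these results.

## 3 Theoretical analysis of ID-invariant layers

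This section states the results and explains the ideas. Complete proofs are in Appendix A.

**Preliminaries.** We use the model of Bechler-Speicher et al. (2025). Graphs are finite, simple and undirected. We write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Each node has features $X_v\in\mathbb R^d$, one coordinate of which is the constant $1$. Layer $\ell$ has a message function $m^{(\ell)}$ and an update function $u^{(\ell)}$, and computes

$$h_v^{(\ell)}=u^{(\ell)}\Big(h_v^{(\ell-1)},\ \sum_{w\in N(v)}m^{(\ell)}\big(h_w^{(\ell-1)},h_v^{(\ell-1)}\big)\Big).\tag{1}$$

A *GNN without IDs* starts from $h_v^{(0)}=X_v$. A *GNN-R* starts from $h_v^{(0)}=(X_v,I_v)$, where the IDs $I_v\in\mathbb R^r$ are pairwise distinct and $r\ge1$ is fixed. We write $H^{(\ell)}(G,X,I)$ for the matrix of embeddings after layer $\ell$.

**Definition 3.1 (ID-invariance).** Layer $\ell$ is *ID-invariant* if $H^{(\ell)}(G,X,I)=H^{(\ell)}(G,X,I')$ for all $G$ and $X$ and all unique IDs $I,I'$. A GNN-R is ID-invariant if its last layer is.

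We first consider invariance in every layer. Here one compares a family of GNN-Rs with the family of GNNs that has the *same parameterization*. We use two properties of this notion. Fixing the ID inputs of one of the GNN-Rs to zero gives one of the GNNs. Conversely, each of the GNNs is obtained from one of the GNN-Rs that ignores its IDs. For ordinary networks, these operations amount to deleting the weights on the ID channels and to setting them to zero.

**Theorem 3.2** (cf. Bechler-Speicher et al., 2025, Theorem 4.3). *Suppose that either (a) the parameterization has continuous message and update functions, or (b) it allows arbitrary message and update functions. Then GNN-Rs in which every layer is ID-invariant compute exactly the same functions as GNNs without IDs with the same parameterization.*

In case (a), the proof shrinks all IDs to zero. In case (b), it observes that an invariant first layer depends only on a node's features and the multiset of its neighbors' features. Appendix B shows that some condition on the parameterization is necessary.

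We now turn to the main theorem.

**Theorem 3.3** (Bechler-Speicher et al., 2025, Theorem 4.4). *Some function $f(G;X)$ is computed by a three-layer GNN-R whose third layer is ID-invariant and whose first two layers are not, although no message-passing GNN without IDs computes $f$.*

We let $f(G;X)_v$ be $1$ if the connected component of $v$ is a triangle, and $0$ otherwise. The entire network is

$$
\begin{aligned}
h_v^{(1)}&=(c_v,s_v)=\sum_{w\in N[v]}(1,I_w),\\
h_v^{(2)}&=|c_v-3|+\sum_{w\in N(v)}\big\|h_w^{(1)}-h_v^{(1)}\big\|_1,\\
h_v^{(3)}&=\mathbb 1\{h_v^{(2)}\le 0\}.
\end{aligned}\tag{2}
$$

In words, a node accepts when it has two neighbors and both report the same count and the same ID sum as it does. The embedding dimensions are $r+1$, $1$ and $1$, whatever the size of the graph. Since $|t|=\operatorname{ReLU}(t)+\operatorname{ReLU}(-t)$, everything before the final threshold is a ReLU network with integer weights.

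**Corollary 3.4.**

*(a) The least depth at which an ID-invariant GNN-R computes a node-level function beyond all GNNs without IDs is two.*

*(b) No GNN-R whose message and update functions are all continuous can witness Theorem 3.3.*

*(c) If distinct nodes have IDs at $\ell_1$ distance at least $\delta\in(0,1]$, then replacing the last layer of (2) by $\operatorname{ReLU}(1-h_v^{(2)}/\delta)$ leaves the output unchanged.*

Part (a) answers the two-layer question in the future-work section of Bechler-Speicher et al. (2025). Part (b) shows that the hard threshold in (2) is not a weakness of our proof, since every proof needs a discontinuity. In particular, the continuous implementation suggested in the original proof needs a restriction on the IDs, such as the separation in (c).

## 4 Conclusions

A GNN can gain expressive power from IDs, and remain invariant to them, without storing a set of IDs. Between adjacent nodes of degree two, the shared IDs cancel from the neighborhood sums, and a single equality test remains. This proves the three-layer theorem for all graphs at once and also gives the optimal depth.

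## A Proofs

### A.1 Proof of Theorem 3.2

A GNN-R that ignores its IDs is invariant in every layer, which gives one inclusion. For the other, it is enough to reproduce an invariant first layer without IDs, because the later layers can be kept as they are.

**Case (a).** If $I$ is a unique assignment, so is $tI$ for every $t>0$. Invariance and continuity give

$$H^{(1)}(G,X,I)=\lim_{t\downarrow0}H^{(1)}(G,X,tI)=H^{(1)}(G,X,0).\tag{3}$$

The right-hand side is a layer without IDs with the same parameterization.

**Case (b).** Take two nodes, possibly in different inputs, with the same features and the same multiset of neighbor features. Match the two nodes with each other, and match their neighbors so that features are preserved. Choose an ID assignment for each input so that matched nodes have equal IDs. By (1), the two nodes receive the same first-layer embedding. By invariance, they do so under all assignments. Hence $h_v^{(1)}$ is a function of $X_v$ and the multiset $\{\!\{X_w:w\in N(v)\}\!\}$.

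A standard encoding turns this multiset into a sum (compare Wagstaff et al., 2019). A basis $B$ of $\mathbb R$ over $\mathbb Q$ has the cardinality of the continuum, so there is an injection $\varphi:\mathbb R^d\to B$. By linear independence, $\sum_{w\in N(v)}\varphi(X_w)$ determines the multiset. Thus $h_v^{(1)}$ is computed by a layer (1) without IDs, with message $\varphi(X_w)$. ∎

### A.2 Proof of Theorem 3.3

Each line of (2) is a layer of the form (1). The messages are $(1,I_w)$, $\|h_w^{(1)}-h_v^{(1)}\|_1$ and $0$, respectively.

**The network computes $f$.** If the component of $v$ is a triangle, its nodes have the same closed neighborhood, of size three. Hence $h_v^{(2)}=0$.

Conversely, suppose $h_v^{(2)}\le0$. Then all of its nonnegative terms vanish. So $v$ has exactly two neighbors $a,b$, and $h_a^{(1)}=h_b^{(1)}=h_v^{(1)}$. In particular $c_a=3$, so $N[a]=\{v,a,x\}$ for some third node $x$, and

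$$0=s_a-s_v=(I_v+I_a+I_x)-(I_v+I_a+I_b)=I_x-I_b.$$

The IDs are unique, so $x=b$ and $N[a]=\{v,a,b\}$. By symmetry $N[b]=\{v,a,b\}$. The component of $v$ is therefore a triangle.

Thus $H^{(3)}(G,X,I)=f(G;X)$ for all $G$, $X$ and unique $I$. In particular, layer 3 is ID-invariant.

**Layers 1 and 2 are not ID-invariant.** On the six-cycle, every $c_v$ equals $3$, and $h_v^{(2)}>0$ by the previous step. Doubling the IDs doubles $h_v^{(2)}$, so it changes $H^{(2)}$. It must then also change $H^{(1)}$, from which $H^{(2)}$ is computed.

**No GNN without IDs computes $f$.** Give every node of a 2-regular graph the same features $z_0$. By induction, after layer $\ell$ every node has the embedding

$$z_\ell=u^{(\ell)}\big(z_{\ell-1},\,2m^{(\ell)}(z_{\ell-1},z_{\ell-1})\big),$$

which does not depend on the graph. But $f$ is $0$ on the six-cycle and $1$ on two disjoint triangles. ∎

Both graphs have six nodes, so the same argument applies to the graph-level function $\sum_v f(G;X)_v$, against any readout of the final embeddings.

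### A.3 Proof of Corollary 3.4

(a) The third layer of (2) uses no messages, so it can be composed with the update function of the second. This computes $f$ in two layers. An ID-invariant network with one layer is invariant in every layer, so Theorem 3.2(b) reproduces it without IDs.

(b) If all layers are continuous and the last layer $L$ is invariant, then (3) holds with $H^{(L)}$ in place of $H^{(1)}$. The output is thus $H^{(L)}(G,X,0)$, which a GNN without IDs computes.

(c) Suppose $h_v^{(2)}<\delta\le1$. The counts are integers, so $c_v=3$, and both neighbors $a,b$ of $v$ have count $3$. With $x$ as in A.2, we have $\|I_x-I_b\|_1=\|s_a-s_v\|_1<\delta$, which forces $x=b$. As before, the component is a triangle, and so $h_v^{(2)}=0$. Hence $h_v^{(2)}$ always lies in $\{0\}\cup[\delta,\infty)$, where the two versions of the last layer agree. ∎

## B Additional results

None of the following is needed for Theorem 3.3.

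**Messages that depend only on the sender.** The squared Euclidean norm can replace the $\ell_1$ norm in (2). The proof is the same, except that doubling the IDs on the six-cycle now multiplies $h_v^{(2)}$ by four. Writing $h=h^{(1)}$, we have

$$\sum_{w\in N(v)}\|h_w-h_v\|_2^2=\sum_{w\in N(v)}\|h_w\|_2^2-2\Big\langle h_v,\sum_{w\in N(v)}h_w\Big\rangle+(c_v-1)\|h_v\|_2^2.$$

So it suffices for $w$ to send $(h_w,\|h_w\|_2^2)$ to all its neighbors.

**The original witness.** Theorem 3.3 allows any choice of $f$, and the original proof uses isInTriangle, which asks whether a node lies on some triangle. With unrestricted layers, its inner-product idea can be made exact. Let $B$ be as in A.1, let $\varphi:\mathbb R^r\to B$ be injective, and let $\beta$ be the $\mathbb Q$-bilinear form on $\mathbb R$ for which $B$ is orthonormal. Put

$$p_v=\sum_{w\in N(v)}\varphi(I_w),\qquad q_v=\sum_{w\in N(v)}\beta(p_w,p_v)=\sum_{w\in N(v)}|N(w)\cap N(v)|.$$

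The three layers $(I_v,p_v)$, $(I_v,q_v)$ and $\mathbb 1\{q_v>0\}$ compute isInTriangle on all graphs, and only the last is ID-invariant. Unlike (2), this construction is not explicit.

**Theorem 3.2 needs a hypothesis.** Consider the discontinuous one-layer architecture

$$h_v^{(1)}=\sum_{w\in N(v)}\mathbb 1\big\{W\big(h_w^{(0)}-h_v^{(0)}\big)\ne0\big\},$$

whose only parameter is the matrix $W$. If $W$ projects onto the ID channels, the layer outputs the degree of $v$ and is ID-invariant. Without IDs and with constant features, it outputs $0$ for every $W$. The conclusion of Theorem 3.2 therefore fails for this parameterization.
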